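# Sharp moment conditions for penalized smooth backfitting in high-dimensional additive regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how heavy the noise may be before local linear smooth backfitting with a functional Lasso penalty loses the minimax rate. Consider $n$ observations, $d$ covariates, $s$ active twice differentiable components, and noise with $p\ge2$ conditional moments. We show that the empirical error of the best tuned estimator has exact order
$$s\Big\{n^{-4/5}+\frac{\log d}{n}+\Big(\frac{\log d}{n\log n}\Big)^{\frac{8(p-1)}{5p}}\Big\}.$$
The Gaussian minimax rate is therefore attained for all growth rates of $d$ if and only if $p\ge 8/3$. Finite variance suffices if and only if $d$ is polynomial in $n$. The necessity of $8/3$ moments extends to the population error at the usual penalty levels. Over Sobolev balls, it also extends to the empirical error of every least squares estimator with a seminorm penalty. Our upper bound allows dependent covariates and, for polynomial $d$, any $s\ll n^{4/5}/(\log n)^4$. It yields the optimal transfer learning rate without logarithmic loss.

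## 1 Introduction

A few unusually large errors do little harm to a univariate smoother, because they are scattered along the covariate axis. The situation changes when there are many candidate covariates. Some irrelevant covariate will place the large errors next to each other, and a local method may read that cluster as signal. We ask how many moments the noise must have for this effect to be negligible.

Sparse additive regression has been studied with splines (Meier et al., 2009), with reproducing kernels (Koltchinskii and Yuan, 2010; Raskutti et al., 2012), and with general functional seminorms (Tan and Zhang, 2019). For twice differentiable components and Gaussian noise, the minimax rate is
$$s\rho_G^2,\qquad \rho_G:=n^{-2/5}\vee\sqrt{(\log d)/n}.\tag{1.1}$$
Lee et al. (2024) combined the smooth backfitting (SBF) of Mammen et al. (1999) with a functional Lasso (fLasso) penalty. Their variance term per component is $(\log d)/(nh)$, where $h$ is the bandwidth. Moon (2025) introduced the local linear version and replaced this product by a sum, essentially $1/(nh)+(\log n)^3(\log d)/n$ for sub-exponential noise. That analysis covers sub-Weibull noise and is the basis of a two-stage transfer learning method.

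Sub-Weibull variables have moments of all orders, so these results do not show when the product can be replaced by the sum. Han and Wellner (2019) and Kuchibhotla and Patra (2022) relate the moments needed by least squares to the entropy and local envelope of a function class. Robust procedures require fewer moments (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020; Li and Neykov, 2026). We know of no sharp moment condition for a penalized least squares estimator of a sparse additive model.

Our contribution has three parts. First, we find the exact rate of the estimator of Moon (2025) under $p$ moments. Put
$$k:=\frac{\log d}{\log n},\qquad \tau:=\Big(\frac nk\Big)^{1/p},\qquad \rho_*:=\Big(\frac{k\tau}{n}\Big)^{4/5},\qquad \rho:=\rho_G\vee\rho_*.\tag{1.2}$$
Theorems 1 and 2 show that the best bandwidth and penalty give empirical error of order $s\rho^2$. For $p\ge8/3$ this is (1.1). For $p=2$ it is $s(k/n)^{4/5}$. Up to a logarithm, the latter is the bound $s\{(\log d)/n\}^{4/5}$ of Meier et al. (2009), which is not minimax under Gaussian noise.

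Second, we show that the threshold is not tied to one loss or one estimator. A fit to outliers might be spread over so many covariates that it disappears on new data. An effect of this kind is known for minimum $\ell_1$-norm interpolation (Wang et al., 2022). Theorem 3 limits such spreading by examining how the fit would respond to one additional outlier. Theorem 4 shows that no seminorm penalty avoids the term $\rho_*$.

Third, we allow the sparsity to grow. For polynomial $d$, the sparsity condition in Theorem 1 of Moon (2025) leads to the bound $s^{7/5}n^{-4/5}$, which is optimal only for bounded $s$. The condition of Tan and Zhang (2019) for dependent covariates and second-order Sobolev components is $s\ll n^{2/5}/\sqrt{\log n}$. We obtain (1.1) for $s\ll n^{4/5}/(\log n)^4$, which is the whole range of consistency up to logarithms. Our design conditions involve only bivariate marginals. The same bound gives a transfer learning result that needs neither a sparse auxiliary model nor equal covariate distributions.

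Section 2 contains the upper and lower bounds, and Section 3 treats transfer learning. The proofs are in the supplementary materials.

*Notations.* Constants $c,C$ may depend on the kernel, on the constants in the assumptions, and on a stated failure probability. They do not depend on $n,d,s,h$ or $\lambda$. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\ll b$ for $a/b\to0$. All statements concern sufficiently large $n$. The empirical mean, inner product and norm are $P_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$, and $\|\cdot\|$ is the population $L^2$ norm. For a pair $g=(g^0,g^1)\in L^2[0,1]^2$, let $|g|$ be its Lebesgue norm. We identify a constant $c$ with the pair $(c,0)$ and put $|g|_*:=\min_c|g-c|$.

## 2 Locally Linear Additive Regression under Moment Conditions

We observe i.i.d. copies $(X^i,Y^i)$, $i\le n$, of $(X,Y)\in[0,1]^d\times\mathbb R$, where
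$$Y=m(X)+\varepsilon,\qquad m(x)=m_0+f(x),\qquad f(x)=\sum_{j\in S}f_j(x_j).\tag{2.1}$$
Here $|S|\le s$, $Ef_j(X_j)=0$, and $f_j=0$ for $j\notin S$.

### 2.1 Kernel scheme

Let $K$ be a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$. For $h\le1/2$ and $x,u\in[0,1]$, put
$$K_h(x,u):=\frac{K((x-u)/h)}{\int_0^1K((w-u)/h)\,dw}.$$
A pair $g$ describes a local line $g[x,u]:=g^0(x)+g^1(x)(u-x)/h$. Its mean, second moment and variance under the density $K_h(\cdot,u)$ are
$$Tg(u):=\int_0^1 g[x,u]K_h(x,u)\,dx,\qquad Qg(u):=\int_0^1 g[x,u]^2K_h(x,u)\,dx,\qquad Vg:=Qg-(Tg)^2.$$
A pair with subscript $j$ is always evaluated at the $j$-th covariate. The true pairs are $f_j^{\rm v}:=(f_j,hf_j')$.

### 2.2 Estimation

For $y\in\mathbb R^n$ and $\mathbf g=(g_1,\dots,g_d)$, write $g_+=\sum_jg_j$ and
$$\|y-g_+\|_{\widehat M}^2:=\frac1n\sum_{i=1}^n\int_{[0,1]^d}\Big(y_i-\sum_{j}g_j[x_j,X_j^i]\Big)^2\prod_{l}K_h(x_l,X_l^i)\,dx.$$
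This is a Hilbert seminorm, whose inner product we denote by $\langle\cdot,\cdot\rangle_{\widehat M}$. We have $\|y\|_{\widehat M}=\|y\|_n$ and $\|g_j\|_{\widehat M}^2=P_nQg_j$. Call $g_j$ *centered* if $P_nTg_j=0$, that is, if it is orthogonal to constants.

Let $y=(Y^i-\bar Y)_{i\le n}$. The LL-fLasso-SBF estimator $\widehat{\mathbf f}=(\widehat f_j)$ of Moon (2025) is any minimizer over centered pairs of
$$\|y-g_+\|_{\widehat M}^2+2\lambda\,\ell(\mathbf g),\qquad \ell(\mathbf g):=\sum_j\|g_j\|_{\widehat M}.\tag{2.2}$$

Under the product kernel, the variables $x_1,\dots,x_d$ are independent. Splitting each second moment into a squared mean and a variance gives, for every $y\in\mathbb R^n$,
$$\|y-g_+\|_{\widehat M}^2=\Big\|y-\sum_jTg_j\Big\|_n^2+\sum_jP_nVg_j.\tag{2.3}$$
Smooth backfitting is therefore least squares with a separable roughness penalty. This is an additive counterpart of the link between input noise and regularization in Bishop (1995).

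Identity (2.3) suggests the predictor $\widetilde m:=\bar Y+\sum_jT\widehat f_j$. For the pairs themselves, we use the empirical and population losses of Moon (2025), taken modulo constants:
$$\mathcal E_n:=\min_c\|\widehat f_+-f_+^{\rm v}-c\|_{\widehat M}^2,\qquad 
\mathcal E:=\operatorname{Var}\Big(\sum_j(\widehat f_j^0-f_j)(X_j)\Big)+\mu_2\sum_j\|\widehat f_j^1-hf_j'\|^2.$$
Here $\mu_2=\int z^2K(z)\,dz$, and the variance is over a new $X$. We remove the constant because the means of the $s$ smoothing biases can add up. Our bounds for $\widetilde m$ include the constant.

### 2.3 Theory

#### 2.3.1 Assumptions

**(P)** For some $C_P\ge1$, all marginal densities lie in $[C_P^{-1},C_P]$. Moreover, all mean-zero square-integrable functions $u_j(X_j)$ satisfy
$$C_P^{-1}\sum_j\|u_j\|^2\le\Big\|\sum_ju_j\Big\|^2\le C_P\sum_j\|u_j\|^2.$$

**(F)** Each $f_j'$ is absolutely continuous, and $\int_0^1(f_j'')^2\le L^2$.

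**(R-$p$)** For a fixed $p\ge2$, we have $E(\varepsilon\mid X)=0$ and $E(|\varepsilon|^p\mid X)\le1$.

**(B)** For a fixed $\gamma\in(0,1)$, we have $n\le d\le\exp(n^{1-\gamma})$.

Condition (P) follows from the density and mixing conditions used for the population bounds in Moon (2025). If $d<n$, our upper bounds hold with $d$ replaced by $n$. Define
$$\kappa:=\frac{(\log d)(\log n)^3}{nh}.$$
For $t\ge0$, we call a bandwidth $h\le1/2$ *$t$-admissible* if $(1+t)\kappa\ll1$.

#### 2.3.2 Norm compatibility

The first lemma passes from empirical to population norms. Its remainder has coefficient $\kappa$, rather than a square root of this size, which permits large $s$.

**Lemma 1.** *Assume (P) and (B), and let $h$ be $0$-admissible. With probability tending to one, all collections of centered pairs satisfy*
$$\Big\|\sum_jTg_j\Big\|^2+\sum_j|g_j|^2\lesssim\|g_+\|_{\widehat M}^2+\kappa\,\ell(\mathbf g)^2 .$$

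#### 2.3.3 Error bound

The penalty has to dominate
$$\Delta:=\max_j\sup_{|g_j|\le1}\langle\varepsilon,Tg_j\rangle_n.$$

**Lemma 2.** *Assume (P), (R-$p$) and (B), and let $n^{-1}\le h\le n^{-a}$ for a fixed $a>0$. For each $\delta>0$, with probability at least $1-\delta$,*
$$\Delta\lesssim\frac1{\sqrt{nh}}+\sqrt{\frac{\log d}{n}}+\frac{k\tau}{n\sqrt h}.$$

The last term has a simple interpretation. Condition (R-$p$) allows about $k$ errors of size $\tau$. Among $d$ independent covariates, one will put a fixed fraction of them in a single window of length $h$. Balancing this term against the bias $h^2$ gives $\rho_*$.

For use in Section 3, the next theorem allows a misspecified model.

**Theorem 1.** *Assume (P), (F), (R-$p$) and (B). Let $m=m_0+f+b$, where $f$ is as in (2.1) and $b$ is any square-integrable function. Let $R\ge s\rho^2+\|b\|^2$, and suppose that $h=\rho^{1/2}$ is $(R/\rho^2)$-admissible. Given $\delta>0$, take $\lambda=C_0\rho$ with $C_0$ a sufficiently large constant. Then, with probability at least $1-\delta$,*
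$$\mathcal E_n+\mathcal E\lesssim R,\qquad \sum_j|\widehat f_j-f_j^{\rm v}|_*\lesssim \frac R\rho,\qquad \|\widetilde m-m\|_n^2+\|\widetilde m-m\|^2\lesssim R+\frac1n.$$

In model (2.1), we may take $R=s\rho^2$. In particular, sub-Weibull noise of any index gives the rate (1.1) with no additional logarithm.

### 2.4 Lower bounds

Throughout this subsection, (B) holds, $s\ge1$, and $X$ is uniform on $[0,1]^d$. A *model* is an instance of (2.1) satisfying (F) and (R-$p$), with noise independent of $X$. The tuning parameters are deterministic and may depend on $n,d,s,p$ and $L$.

**Theorem 2.** *Let $d\ge n^3$. For every $s$-admissible $h$ and every $\lambda>0$, there is a model under which*
$$\mathbb P(\mathcal E_n\ge c\,s\rho^2)\ge c.$$
*Its components and their first two derivatives may be taken uniformly bounded.*

The last assertion shows that the smaller function class of Moon (2025) gives the same rate. Comparing $\rho_*$ with $\rho_G$ yields the moment thresholds.

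**Corollary 1.** *Let $d\ge n^3$, and suppose that $\rho_G^{1/2}$ is $s$-admissible. With an $s$-admissible bandwidth, the estimator can be tuned to achieve $\mathcal E_n\lesssim s\rho_G^2$ uniformly over models, at every fixed confidence level, if and only if $\rho_*\lesssim\rho_G$. In particular:*

1. *This always holds when $p\ge8/3$.*
2. *When $p=2$, it holds if and only if $\log d\lesssim\log n$.*
3. *When $\log d\asymp n^a$ with $0<a<1$, it holds if and only if*
$$p\ge\begin{cases}2(1-a)/(1-2a),&a\le1/5,\\ 8/3,&a\ge1/5.\end{cases}$$

We next consider the population loss. We take $\lambda\gtrsim(nh)^{-1/2}$, since a penalty of smaller order fits a fixed fraction of even bounded noise (Lemma S.3).

**Theorem 3.** *Let $k\to\infty$. For every $s$-admissible $h$ and every $\lambda\gtrsim(nh)^{-1/2}$, there is a model under which*
$$\mathbb P\Big(\mathcal E\ge c\min\Big\{s\rho_*^2,\ \frac1k\sqrt{\frac sn}\Big\}\Big)\ge c.$$

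Take $s=1$ and $\log d\asymp n^{1/5}$. For every $p<8/3$, both terms in the minimum exceed $n^{-4/5}$ by a power of $n$. Hence $8/3$ is also the threshold for the population loss at these penalty levels. Theorem 3 recovers the full term $s\rho_*^2$ only when $snk^2\rho_*^4\lesssim1$. We do not determine the contribution of heavy tails to $\mathcal E$ beyond that range.

The last lower bound concerns all fitted vectors of the form
$$\widehat v=\mathop{\rm argmin}_{v\in\mathbb R^n}\big\{\|Y-v\|_n^2+2\Omega(v)\big\}.\tag{2.4}$$
Here $\Omega$ is a seminorm on a subspace of $\mathbb R^n$ and is infinite elsewhere. It may depend on the covariates but not on the responses. Examples are the group Lasso on any series basis, the sparsity-smoothness seminorm of Meier et al. (2009), and the double penalty of Tan and Zhang (2019).

**Theorem 4.** *Let $k\to\infty$. For every estimator (2.4), there is a model with $s=1$ under which*
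$$\mathbb P(\|\widehat v-m\|_n^2\ge c\rho_*^2)\ge c.$$

**Remark 1.** The term $\rho_*$ is not an information-theoretic limit. Take $s=1$, $m_0=0$, $p=2$ and bounded components. The class has a sup-norm $\rho_G$-net whose log-cardinality is $O(n\rho_G^2)$. For net points $u,u'$, the variable $(Y-u)^2-(Y-u')^2$ has mean $\|u-f\|^2-\|u'-f\|^2$ and variance at most $C\|u-u'\|^2$. Medians of means over $Cn\rho_G^2$ blocks estimate all these means within $C\rho_G\|u-u'\|$. The point $u$ that minimizes the largest estimate over $u'$ therefore has error $O(\rho_G)$. This is the standard median-of-means construction (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020).

## 3 Transfer Learning Framework

We now have a target sample of size $n_0$ and an independent auxiliary sample of size $n_{\mathcal A}\ge n_0$. Both follow additive models satisfying (P), (F), (R-$p$) and (B), and their covariate distributions may differ. The target has at most $s$ active components. The auxiliary model need not be sparse, but it satisfies
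$$\sum_j\|f_{0|j}-f_{\mathcal A|j}\|\le\eta,$$
where norms are taken under the target distribution. If a bounded number of such auxiliary samples is available, we use the largest. Let $\rho_0$ and $\rho_{\mathcal A}$ be the values of $\rho$ at the two sample sizes.

### 3.1 Estimation

We follow the two-stage scheme of Li et al. (2022) and Moon (2025), with the first-stage predictor entering as an offset.

*Step 1: Fitting the auxiliary sample.* Compute $\widetilde m_{\mathcal A}$ with $h=\rho_{\mathcal A}^{1/2}$ and $\lambda=C_0\rho_{\mathcal A}$.

*Step 2: Fitting the contrast.* Apply the same procedure to the target responses $Y^i-\widetilde m_{\mathcal A}(X^i)$, with $h=\rho_0^{1/2}$ and $\lambda=C_0\rho_0$. Let $\widetilde m^{\rm TL}$ be the sum of the two predictors.

### 3.2 Error bound

**Theorem 5.** *Put $R=s\rho_{\mathcal A}^2+(\eta\rho_0\wedge\eta^2)$. Suppose that the first bandwidth is $(s+\eta/\rho_{\mathcal A})$-admissible and the second is $(R/\rho_0^2)$-admissible, at their respective sample sizes. Given $\delta>0$ and a sufficiently large $C_0$, with probability at least $1-\delta$ the target regression function $m$ satisfies*
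$$\|\widetilde m^{\rm TL}-m\|^2\lesssim s\rho_{\mathcal A}^2+(\eta\rho_0\wedge\eta^2)+n_0^{-1}.$$

For $p\ge8/3$ and $\eta\lesssim s\rho_0$, the first two terms have the order of the minimax lower bound in Theorem 5 of Moon (2025). The last term is the cost of the unknown target intercept. In contrast to Corollary 2 of that paper, there is no logarithmic loss and no homogeneity condition. We do, however, require the two samples to be independent.

## Supplementary materials

### S.1 Technical lemmas

We use two published inequalities.

*Talagrand's inequality* (Bousquet, 2002). Let $\zeta_i$ be i.i.d. centered vectors in a separable Hilbert space. Suppose that $|\zeta_i|\le U$ and $\sup_{|g|\le1}nE\langle g,\zeta_1\rangle^2\le\sigma^2$. With probability at least $1-e^{-x}$,
$$\Big|\sum_i\zeta_i\Big|\le2E\Big|\sum_i\zeta_i\Big|+C(\sigma\sqrt x+Ux).\tag{S.1}$$

*A bound for squared loss* (Srebro et al., 2010, Theorem 1). Let $\mathcal U$ be a class of functions bounded by $U$. With independent Rademacher signs $\sigma_i$, put
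$$\mathfrak R:=\sup_{x^1,\dots,x^n}E\sup_{u\in\mathcal U}\Big|\frac1n\sum_i\sigma_iu(x^i)\Big|.$$
With probability at least $1-1/n$, every $u\in\mathcal U$ satisfies
$$\|u\|^2\le2\|u\|_n^2+C\{(\log n)^3\mathfrak R^2+U^2(\log n)/n\}.\tag{S.2}$$

We also record some facts about the kernel. We have $Tg(u)=\langle g,\phi_u\rangle$, where $\phi_u(x)=K_h(x,u)(1,(u-x)/h)$ is supported in $[u-h,u+h]$. The denominator of $K_h$ lies in $[h/2,h]$ and is Lipschitz in $u$. Hence
$$|\phi_u|\asymp h^{-1/2},\qquad|\phi_u-\phi_{u'}|\lesssim h^{-3/2}|u-u'|,\qquad Tg(u)^2\le Qg(u)\lesssim h^{-1}|g1_{[u-h,u+h]}|^2.\tag{S.3}$$
In particular, $EQg(X_j)\lesssim|g|^2$. By *cells* we mean the $\lfloor1/h\rfloor$ equal subintervals of $[0,1]$.

Fix a small constant $\theta_0$, and divide $[0,1]$ into $\lceil1/(\theta_0h)\rceil$ equal intervals. Call the column $(X_j^i)_{i\le n}$ *regular* if each interval contains between one half and twice its expected number of points. When $h$ is $0$-admissible, Chernoff's inequality shows that all columns are regular with probability tending to one.

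**Lemma S.1.** *If $\theta_0$ is small enough and column $j$ is regular, then every pair $g_j$ satisfies*
$$\|g_j\|_{\widehat M}\asymp|g_j|,\qquad |g_j|_*^2\lesssim\operatorname{Var}Tg_j(X_j)+P_nVg_j.$$
*If $g_j$ is centered, then also $|g_j|\asymp|g_j|_*$.*

*Proof.* We have $\|g_j\|_{\widehat M}^2=\int g_j(x)^\top\widehat M(x)g_j(x)\,dx$, where
$$\widehat M(x)=\frac1n\sum_iK_h(x,X_j^i)z_iz_i^\top,\qquad z_i=(1,(X_j^i-x)/h)^\top.$$
At most $Cnh$ points contribute, so $\widehat M(x)$ is bounded above. The kernel is bounded away from zero on some interval $J\subset(0,1)$ and on $-J$. One of the intervals $x\pm hJ$ lies in $[0,1]$, and each of its outer thirds contains at least $cnh$ points. Hence $\widehat M(x)$ is bounded below. These constants do not depend on $\theta_0$ once it is small.

By (S.3), the oscillation of $(Tg_j)^2$ on an interval of the partition is at most $C\theta_0h^{-1}$ times the squared norm of $g_j$ on the $h$-neighborhood of that interval. Each point lies in at most $C/\theta_0$ such neighborhoods. Summing over the intervals gives
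$$P_n(Tg_j)^2\le2\|Tg_j\|^2+C\theta_0|g_j|^2.$$
Since $|g_j|^2\lesssim P_n(Tg_j)^2+P_nVg_j$, a small $\theta_0$ gives $|g_j|^2\lesssim\|Tg_j\|^2+P_nVg_j$. Apply this to $g_j-ETg_j(X_j)$.

Finally, a centered pair satisfies $\|g_j\|_{\widehat M}=\min_c\|g_j-c\|_{\widehat M}$. ∎

The next two lemmas use the setting of Section 2.4. The first gives the cost of a large penalty or bandwidth.

**Lemma S.2.** *Let $h$ be $s$-admissible. There is a noiseless model under which, with probability at least $1/2$,*
$$\mathcal E_n\wedge\mathcal E\gtrsim s\{(\lambda\wedge1)^2\vee h^4\}.$$
*Its components and their first two derivatives are uniformly bounded.*

*Proof.* It suffices to give one model for each term. Take $|S|=s$, and work on the event that all columns are regular and Lemma 1 holds. By (P),
$$\mathcal E\asymp\sum_j|\widehat f_j-f_j^{\rm v}|_*^2.\tag{S.4}$$

First take $f_j(x)=x-1/2$ for $j\in S$, and let $g_j^*$ be the centered version of $f_j^{\rm v}$. Then $\|y-g_+^*\|_{\widehat M}=0$ and $\ell(\mathbf g^*)\gtrsim s$. With probability at least $3/4$, we also have $\|y\|_n^2\lesssim s$.

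Put $a_j=\widehat f_j-g_j^*$ and $D=\sum_{j\in S}\|a_j\|_{\widehat M}$. Comparing (2.2) at $\widehat{\mathbf f}$ and at $(1-t)\mathbf g^*$, for $t\in[0,1]$, gives
$$D\ge\ell(\mathbf g^*)-\ell(\widehat{\mathbf f})\ge cts-Ct^2s/\lambda.$$
Choosing $t$ as a small multiple of $\lambda\wedge1$ yields $D\gtrsim s(\lambda\wedge1)$. By (S.4), $\mathcal E\gtrsim D^2/s$. The choice $t=0$ gives $\ell(\widehat{\mathbf f})\le\ell(\mathbf g^*)$, and so $\ell(\mathbf a)\le2D$. Lemma 1 then gives $D^2\lesssim s(\mathcal E_n+\kappa D^2)$. Hence $\mathcal E_n\gtrsim D^2/s$ as well.

Next, for $j\in S$, let $f_j$ be $\alpha\sin(\omega x/h)$ minus its mean. Here $\alpha=Lh^2/\omega^2$, and $\omega$ is a large constant. With $z=(u-x)/h$, the slope term of $f_j^{\rm v}[x,u]$ is $\alpha\omega z\cos(\omega u/h-\omega z)$.

Under $K_h(\cdot,u)$, the density of $z$ is proportional to $K$ on an interval containing $[0,1]$ or $[-1,0]$. Integration by parts shows that $z\cos(\omega u/h-\omega z)$ has variance at least $\mu_2/4-C/\omega$. For large $\omega$, it follows that $Vf_j^{\rm v}\ge9\alpha^2$ everywhere.

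On the other hand, (2.3) and comparison with $\mathbf g=0$ give
$$\sum_jP_nV\widehat f_j\le\|y\|_n^2\le4s\alpha^2$$
with probability at least $3/4$. By the triangle inequality, $\sum_jP_nV(\widehat f_j-f_j^{\rm v})\ge s\alpha^2$. This sum is at most $\mathcal E_n$ by (2.3). It is at most $C\mathcal E$ by Lemma S.1 and (S.4). ∎

The second lemma gives the effect of a small penalty. For a constant $\nu>0$, consider the noise
$$\varepsilon=A(\xi-\pi),\qquad \xi\sim{\rm Bernoulli}(\pi),\qquad \pi=\nu k/n.\tag{S.5}$$
It satisfies (R-$p$) if $0<A\le\nu^{-1/p}\tau$. We call the rows with $\xi_i=1$ *outliers* and denote their number by $N$. By Chebyshev's inequality,
$$\nu k/2\le N\le2\nu k\tag{S.6}$$
with probability at least $1-4/(\nu k)$.

**Lemma S.3.** *Let $f=0$ and $d\ge n^3$, and let $h\to0$ be $0$-admissible. There is $c_0>0$, not depending on $\nu$, such that*
$$\|y-\widehat f_+\|_{\widehat M}\le\|y\|_n/2$$
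*with probability tending to one in each of the following cases.*

1. *The noise is Rademacher and $\lambda\le c_0\{(nh)^{-1/2}\vee\sqrt{(\log d)/n}\}$.*
2. *The noise is (S.5) with $\nu\ge1$, we condition on (S.6), $k\ge20$, and $\lambda\le c_0kA/(n\sqrt h)$.*

*Proof.* Condition on the noise, and in case 1 assume $|\bar\varepsilon|\le1/2$. The vector $y$ has mean zero and takes two values. For a regular column, put
$$\Delta_j:=\sup\{\langle y,g_j\rangle_{\widehat M}:\|g_j\|_{\widehat M}\le1\},$$
and put $\Delta_j=0$ otherwise. If $\Delta_j>0$, the maximizing pair is unique and centered. Let $\Lambda:=E\max_{j\le d/n^2}\Delta_j$. We claim that
$$\Lambda\gtrsim\frac1{\sqrt{nh}}\vee\sqrt{\frac{\log d}n}\ \text{ in case 1},\qquad\Lambda\gtrsim\frac{kA}{n\sqrt h}\ \text{ in case 2},\tag{S.7}$$
with constants not depending on $\nu$. The claim implies $\|y\|_n^2\lesssim n\Lambda^2$. It also lets us choose $c_0$ so that $\lambda\le\Lambda/16$.

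We use an averaging argument of Maurey type. Form $n^2$ disjoint groups of $\lfloor d/n^2\rfloor$ columns. In each group, select the first column with the largest $\Delta_j$, together with its maximizing pair. Take the pair to be zero if $\Delta_j=0$.

The selection is invariant under row permutations that preserve $y$. Thus the expectation of the selected vector $(Tg_j(X_j^i))_{i\le n}$ depends on $i$ only through $y_i$. This expectation has mean zero, and its inner product with $y$ is $\Lambda$. It therefore equals $\Lambda y/\|y\|_n^2$.

Multiply each selected pair by $\|y\|_n^2/(n^2\Lambda)$, and call the resulting collection $\mathbf g$. By (2.3) and independence of the groups,
$$E\|y-g_+\|_{\widehat M}^2\le\frac{\|y\|_n^4}{n^2\Lambda^2}\lesssim\frac{\|y\|_n^2}n,\qquad2\lambda\ell(\mathbf g)\le\frac{\|y\|_n^2}8.$$
With probability tending to one, the minimum of (2.2) is thus at most $\|y\|_n^2/4$, as required.

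It remains to verify (S.7). Since $d/n^2\ge d^{1/3}$, any column event of probability at least $d^{-1/4}$ occurs in the first group with probability tending to one.

In case 1, a regular column has $\Delta_j\asymp|W_j|$, where
$$W_j=\frac1n\sum_iy_i(\phi_{X_j^i}-E\phi_{X_j}).$$
By (S.3) and $|E\phi_{X_j}|\lesssim1$, we have $E|W_j|^2\asymp(nh)^{-1}$ and $E|W_j|^4\lesssim(nh)^{-2}$. The Paley–Zygmund inequality gives the first term.

Testing against a linear function also gives $\Delta_j\gtrsim n^{-1}\sum_iy_i(X_j^i-1/2)$. Split the rows into $r=\lceil c\log d\rceil$ nearly equal blocks. By symmetry and the Paley–Zygmund inequality, each block sum exceeds a fixed multiple of $\sqrt{n/r}$ with probability bounded below. For small $c$, all blocks do so with probability at least $d^{-1/4}$. This gives the second term.

In case 2, fix $\lfloor k/4\rfloor$ outliers. A column places all of them in $[0,h]$ with probability at least $n^{-k/4}=d^{-1/4}$. For such a regular column, take $g_j=(1_{[0,2h]},0)$. Then $1_{[0,h]}\le Tg_j\le1_{[0,3h]}$ and $\|g_j\|_{\widehat M}\lesssim\sqrt h$. Moreover,
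$$\langle y,g_j\rangle_{\widehat M}\ge\frac An(\lfloor k/4\rfloor-CNh)\ge\frac{kA}{10n}.$$
This proves (S.7). ∎

### S.2 Technical proofs for Section 2

#### S.2.1 Proof of Lemma 1

Apply (S.2) to $\mathcal U=\{\sum_jTg_j:\sum_j|g_j|\le1\}$. By (S.3), $U^2\lesssim1/h$.

For any fixed design, $|n^{-1}\sum_i\sigma_i\phi_{x_j^i}|$ has mean at most $C(nh)^{-1/2}$. By the bounded differences inequality, it has sub-Gaussian deviations on the same scale. Taking the maximum over $j$ gives $\mathfrak R^2\lesssim(\log d)/(nh)$. By homogeneity,
$$\Big\|\sum_jTg_j\Big\|^2\le2\Big\|\sum_jTg_j\Big\|_n^2+C\kappa\Big(\sum_j|g_j|\Big)^2.$$
For centered pairs, Lemma S.1 and (P) give
$$\sum_j|g_j|^2\lesssim\Big\|\sum_jTg_j\Big\|^2+\sum_jP_nVg_j.$$
Combine these two bounds with (2.3). ∎

#### S.2.2 Proof of Lemma 2

We have $n\Delta=\max_j|\sum_i\varepsilon_i\phi_{X_j^i}|$. Write $l=\log n$, and recall that $\tau^{-p}=k/n$. We split the errors at the levels $\tau/l$ and $\tau$.

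*Small errors.* Apply (S.1) to the centered versions of $\varepsilon_i1\{|\varepsilon_i|\le\tau/l\}\phi_{X_j^i}$. Here $U\lesssim\tau/(l\sqrt h)$ and $\sigma^2\lesssim n$, and the expected norm of the sum is at most $C\sqrt{n/h}$. With $x=2\log d$, all $d$ centered sums are bounded by
$$C\{\sqrt{n/h}+\sqrt{n\log d}+k\tau/\sqrt h\}$$
with probability at least $1-1/d$.

Since $E(\varepsilon\mid X)=0$ and $E|Tg(X_j)|\lesssim|g|$, the mean of each uncentered sum has norm at most
$$Cn(\tau/l)^{1-p}=Ck\tau l^{p-1}\ll k\tau/\sqrt h.$$

*Large errors.* By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_i\varepsilon_i^2\lesssim n,\qquad\sum_{|\varepsilon_i|>\tau}|\varepsilon_i|\lesssim k\tau,\qquad\sum_{|\varepsilon_i|>\tau/l}|\varepsilon_i|\lesssim k\tau l^{p-1}.\tag{S.8}$$
Thus the errors above $\tau$ contribute at most $Ck\tau/\sqrt h$.

*Intermediate errors.* Let $I=\{i:\tau/l<|\varepsilon_i|\le\tau\}$, and fix $j$. For a cell $B$, let $N_B$ count the $i\in I$ with $X_j^i\in B$. Let $Z_B$ be the sum of $|\varepsilon_i|$ over these indices. The supports of the $\phi_u$ give
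$$\Big|\sum_{i\in I}\varepsilon_i\phi_{X_j^i}\Big|^2\lesssim h^{-1}\sum_BZ_B^2.$$
It suffices to show that $\sum_BZ_B^2\lesssim n+k^2\tau^2$ for every $j$.

Put $r=2\vee kl^{-p}$. By (S.8), the cells with $N_B\le1$ contribute at most $Cn$. A cell with $2\le N_B<r$ has $Z_B\le k\tau l^{-p}$, so these cells contribute at most $Ck^2\tau^2$.

Let $t=\lceil8k/a\rceil$ and $q=\lceil t/r\rceil$. If the remaining cells contain at least $t$ indices in total, then some $q$ cells do. By (R-$p$), a given index belongs to $I$ and falls in $q$ given cells with probability at most $Cqhl^pk/n$. Also, $q\le5t/8$ and $q\le2tl^p/k$. The event in question therefore has probability at most
$$h^{-q}\binom nt\Big(\frac{Cqhl^pk}n\Big)^t\le(Ch^{3/8}l^{2p})^t\le h^{t/4}\le d^{-2}.$$
Outside an event of probability $1/d$, the remaining cells contribute at most $(t\tau)^2$ for every $j$. ∎

#### S.2.3 Proof of Theorem 1

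By (B), $h\le n^{-a}$ for a fixed $a>0$. With $h=\rho^{1/2}$, each term in Lemma 2 is at most $\rho$. By Lemma S.1, for large $C_0$ we may therefore assume that
$$2\langle\varepsilon,g_+\rangle_{\widehat M}\le\lambda\ell(\mathbf g)\qquad\text{for all }\mathbf g.$$

We first bound the approximation error. Put $e_j=Tf_j^{\rm v}-f_j$ and $e=\sum_je_j$. For $|x-u|\le h$, Taylor's formula gives
$$(f_j^{\rm v}[x,u]-f_j(u))^2\le2h^3\int_{[u-h,u+h]\cap[0,1]}(f_j'')^2.$$
Hence $E(e_j^2+Vf_j^{\rm v})\lesssim h^4$, and (P) yields $\operatorname{Var}e(X)\lesssim sh^4$.

Let $g_j^*$ be the centered version of $f_j^{\rm v}$, and let $\mu=(m(X^i)-P_nm)_{i\le n}$. By (2.3),
$$B:=\|\mu-g_+^*\|_{\widehat M}^2=\|(b-e)-P_n(b-e)\|_n^2+\sum_{j\in S}P_nVf_j^{\rm v}.$$
Thus $EB\lesssim R$. By Markov's inequality, we may assume $B\lesssim R$.

We now use the usual Lasso argument (Bickel et al., 2009). Put $a_j=\widehat f_j-g_j^*$ and $D=\sum_{j\in S}\|a_j\|_{\widehat M}$. By convexity, the value of (2.2) at $\mathbf g^*$ exceeds its minimum by at least $\|a_+\|_{\widehat M}^2$. Also, $\ell(\mathbf g^*)-\ell(\widehat{\mathbf f})\le2D-\ell(\mathbf a)$. Substituting $y=\mu+\varepsilon-\bar\varepsilon$ gives
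$$\|a_+\|_{\widehat M}^2+\lambda\ell(\mathbf a)\le B+4\lambda D.\tag{S.9}$$

If $\lambda D\le B$, the right side is at most $5B$. Otherwise it is at most $5\lambda D$, and Lemma 1 gives $D^2\lesssim s(\lambda D+\kappa D^2)$. Since $s\kappa\ll1$, this implies $D\lesssim s\lambda$. In both cases,
$$\mathcal E_n=\|a_+\|_{\widehat M}^2\lesssim R,\qquad\ell(\mathbf a)\lesssim R/\rho.$$

A second application of Lemma 1 gives
$$\Big\|\sum_jTa_j\Big\|^2+\sum_j|a_j|^2\lesssim R+\kappa R^2/\rho^2\lesssim R.$$
With (S.4) and Lemma S.1, this proves the first two assertions. For the third, write
$$\widetilde m-m=\bar\varepsilon-(b-P_nb)+(e-P_ne)+\sum_jTa_j.$$
In both norms, the first three terms have expected squared norm at most $C(R+1/n)$. The last term has been bounded in the population norm, and (2.3) bounds it in the empirical norm. ∎

#### S.2.4 Proof of Theorem 2

By Lemma S.2, we may assume $\lambda\vee h^2\le c_1\rho$ for a small constant $c_1$. Take $f=0$. The conclusion of Lemma S.3 then implies $\mathcal E_n\ge\|y\|_n^2/4$.

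Suppose first that $\rho=\rho_*$ and $k\ge20$. Then $\lambda\sqrt h\le c_1^{5/4}k\tau/n$, so case 2 of Lemma S.3 applies with $\nu=1$ and $A=\tau$. With probability at least $1/2$,
$$\mathcal E_n\gtrsim\frac{k\tau^2}n=\frac nk\rho_*^{5/2}\ge\frac{nh}k\rho_*^2\ge s\rho_*^2.$$
The last inequality uses admissibility.

Otherwise $\rho\asymp\rho_G$, because $\rho_*\le(k/n)^{2/5}$. If $\rho_G=n^{-2/5}$, then $\lambda\sqrt{nh}\le Cc_1^{5/4}$ and $s\le nh\lesssim n^{4/5}$. If $\rho_G=\sqrt{(\log d)/n}$, then $\lambda\le Cc_1\rho_G$ and $s\le n/\log d$. In either situation, case 1 applies and gives $\mathcal E_n\gtrsim1\gtrsim s\rho^2$. ∎

#### S.2.5 Proof of Theorem 3

By Lemma S.2, we may assume $\lambda\vee h^2\le c_1\rho_*$. Then $h\le n^{-a}$ with $a=\gamma/5$. Take $f=0$ and the noise (S.5) with
$$\nu=180/a,\qquad A=\lambda n\sqrt h/(c_0k).$$
For small $c_1$, condition (R-$p$) holds. Choose the intercept so that $Y^i=A\xi_i$, and put $H=\sum_j|\widehat f_j|^2$. We claim that
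$$\mathbb P(H\ge cA^2h/n)\ge c.\tag{S.10}$$

By (S.4) and Lemma S.1, the claim gives a model with $\mathcal E\gtrsim\lambda^2nh^2/k^2$. Lemma S.2 gives another with $\mathcal E\gtrsim s\lambda^2$. The larger bound is at least their geometric mean,
$$\lambda^2h\sqrt{sn}/k\gtrsim k^{-1}\sqrt{s/n},$$
and the theorem follows. We prove (S.10) in three steps.

*Step 1: The fitted components have high peaks.* With probability tending to one, all columns are regular, (S.6) holds, and the conclusion of Lemma S.3 holds. That conclusion implies $\langle y,\widehat f_+\rangle_{\widehat M}\ge\|y\|_n^2/2$. Also, $2\lambda\ell(\widehat{\mathbf f})\le\|y\|_n^2\le NA^2/n$. Hence
$$\frac1N\sum_{i:\xi_i=1}\sum_jT\widehat f_j(X_j^i)\ge\frac A3,\qquad\sum_j|\widehat f_j|\le C_1A\sqrt h.\tag{S.11}$$

Put $\theta=1/(6C_1)$. By (S.3), the set $\{u:T\widehat f_j(u)>\theta|\widehat f_j|/\sqrt h\}$ meets at most a constant number $q$ of cells.

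Let $r=\lceil4k/a\rceil$, which tends to infinity. Given the noise, the probability that some column places $r$ outliers in some $q$ cells is at most
$$dh^{-q}\binom Nr(2qh)^r\le dh^{r/2}\le1/d.$$
Exclude this event too, and call the remaining event $\mathcal G$. Then $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$ we have $r/N\le1/18$, and centering gives $\max_uT\widehat f_j(u)\ge0$. Splitting each component in (S.11) at the level $\theta|\widehat f_j|/\sqrt h$ gives
$$\frac A3\le\frac1{18}\sum_j\max_uT\widehat f_j(u)+\frac A6.$$
The sum of the maxima is thus at least $3A$. By the Lipschitz bound in (S.3), there are intervals $I_j\subset[0,1]$ of length $ch$ on which $T\widehat f_j$ is within $\theta|\widehat f_j|/\sqrt h$ of its maximum. Therefore
$$\sum_j\min_{u\in I_j}T\widehat f_j(u)\ge2A.\tag{S.12}$$

*Step 2: If $H$ is small, a new outlier is cheap to fit.* By (2.3), the minimum $\mathcal V$ of (2.2) equals the minimum, over an intercept $c$ and unrestricted pairs, of
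$$\frac1n\sum_i\Big\{\Big(Y^i-c-\sum_jTg_j(X_j^i)\Big)^2+\sum_jVg_j(X_j^i)\Big\}+2\lambda\sum_j\Big(\frac1n\sum_iQg_j(X_j^i)\Big)^{1/2}.\tag{S.13}$$
Indeed, centering a pair and adjusting the intercept can only reduce this expression.

Add a row with an independent uniform covariate $X^{n+1}$ and response $A$. Let $\mathcal V^+$ be the minimum of (S.13) over the $n+1$ rows, keeping the factor $1/n$. Let $r_i^+$ be the residuals of that fit. They are uniquely defined by strict convexity, as limits along minimizing sequences if necessary. Dropping all terms of the new row shows that
$$(r_{n+1}^+)^2/n\le\mathcal V^+-\mathcal V.\tag{S.14}$$

Condition on an original sample in $\mathcal G$. For $t\in[0,1]$, define
$$w_j=1-t+t\,1\{X_j^{n+1}\in I_j\}/|I_j|.$$
These weights are independent, have mean one, and satisfy $0\le w_j\le C/h$. In particular, $Ew_j^2\le C/h$.

The expectation of $\bar Y+\sum_jw_jT\widehat f_j(X_j^{n+1})$ is affine in $t$. It is $o(A)$ at $t=0$ by (S.11), and at least $2A$ at $t=1$ by (S.12). Choose $t$ so that it equals $A$.

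Evaluate the enlarged criterion at the intercept $\bar Y$ and the pairs $w_j\widehat f_j$. Its expected excess over $\mathcal V$ has three parts.

- The quadratic terms of the old rows increase by $\sum_j\operatorname{Var}(w_j)\|\widehat f_j\|_{\widehat M}^2\lesssim H/h$.
- The quadratic terms of the new row contribute at most
$$\frac1n\sum_jE\{w_j^2Q\widehat f_j(X_j^{n+1})\}\lesssim \frac H{nh^2}\le \frac Hh.$$
- By (S.3), the $j$-th norm in the penalty is at most $w_j\|\widehat f_j\|_{\widehat M}\{1+C/(nh)\}$. The expected penalty therefore increases by at most $CNA^2/(n^2h)=o(A^2/n)$.

Together with (S.14), this gives, on $\mathcal G$,
$$E\{(r_{n+1}^+)^2\mid\text{original sample}\}\le CnH/h+o(A^2).\tag{S.15}$$

*Step 3: A new outlier often has a large residual.* Apply Lemma 2 with $p=2$ to $\varepsilon/(A\sqrt\pi)$. With probability at least $1/2$, all columns are regular and
$$\Delta\lesssim\frac{kA}{n\sqrt h}\lesssim\lambda.$$
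The added row changes this bound by at most $CA/(n\sqrt h)$.

In this step, let $y$, $\widehat{\mathbf f}$ and all norms refer to the centered enlarged problem. On the event just described,
$$\langle y,\widehat f_+\rangle_{\widehat M}\le C_2\lambda\ell(\widehat{\mathbf f}).$$
Optimality under rescaling of $\widehat{\mathbf f}$ gives
$$\lambda\ell(\widehat{\mathbf f})=\langle y-\widehat f_+,\widehat f_+\rangle_{\widehat M}\le\langle y,y-\widehat f_+\rangle_{\widehat M}.$$
Since the residuals sum to zero, the two inequalities imply
$$\frac An\sum_{\rm outliers}r_i^+=\langle y,y-\widehat f_+\rangle_{\widehat M}\ge\frac{\|y\|_{\widehat M}^2}{1+C_2}\gtrsim\frac{(N+1)A^2}n.$$

We also have $\sum_i(r_i^+)^2\le(N+1)A^2$. By the Cauchy–Schwarz inequality, a fixed positive fraction of the outliers therefore have residual at least $cA$. The $N+1$ outlier rows are exchangeable given the noise. Hence, for some $c_2>0$,
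$$\mathbb P(r_{n+1}^+\ge c_2A)\ge c_2.$$

For any $\epsilon>0$, (S.15) and Markov's inequality now give
$$c_2\le\mathbb P(H>\epsilon A^2h/n)+C\epsilon/c_2^2+o(1).$$
A sufficiently small $\epsilon$ proves (S.10). ∎

#### S.2.6 Proof of Theorem 4

Write $\widehat v(z)$ for the fit to responses $z$. Optimality gives $\langle z-\widehat v(z),v\rangle_n\le\Omega(v)$ for every $v$, with equality at $v=\widehat v(z)$. Hence $v=\widehat v(z)$ satisfies $\|v\|_n\le\|z\|_n$ and
$$\langle\varepsilon,v\rangle_n\le\{\|\widehat v(\varepsilon)\|_n+\|z-v\|_n\}\|v\|_n.\tag{S.16}$$
This is a version of the noise barrier of Bellec (2018).

Put $w=\rho_*^{1/2}$, so that $k\tau/n=w^{5/2}$ and $k\ll nw$. Fix a smooth function $\psi$ supported in $[0,4]$ that equals a constant $\psi_0>0$ on $[1,2]$. We require $\int\psi=0$ and $\int(\psi'')^2\le L^2$. Then $w^{3/2}\psi(x/w)$ satisfies (F). Define
$$z_j=(w^{3/2}\psi(X_j^i/w))_{i\le n},\qquad v_j=\widehat v(z_j),\qquad B_j=\{i:w\le X_j^i\le2w\}.$$

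Fix a small $\epsilon>0$. If $\mathbb P(\|v_j-z_j\|_n>\epsilon w^2)\ge1/4$ for some $j$, the corresponding noiseless model proves the theorem. Otherwise, each column has probability at least $1/2$ of being *good*, meaning that
$$\|v_j-z_j\|_n\le\epsilon w^2,\qquad\|z_j\|_n\le Cw^2,\qquad|B_j|\ge nw/2.$$

Now take $m=0$ and the noise (S.5) with $\nu=1/4$ and $A=\tau$. Condition on a value of $N$ satisfying (S.6). The outlier set $I$ is then a uniform $N$-subset of the rows, independent of the design. Put
$$Z_j=1\{I\subset B_j\}\binom nN\Big/\binom{|B_j|}N,\qquad Z=\frac1d\sum_jZ_j,$$
with $Z_j=0$ if $|B_j|<N$. Given $I$, the $Z_j$ are independent. They have mean at most one and are bounded by $n^N\le\sqrt d$. Thus $EZ^2\le2$.

Obtain $Z'$ from $Z$ by retaining only the good columns that satisfy
$$\frac1N\sum_{i\in I}v_j(i)\ge\psi_0w^{3/2}/2.\tag{S.17}$$
Given the design, weighting by $Z_j$ makes $I$ a uniform $N$-subset of $B_j$. For a good column, the average of $|v_j-z_j|$ over $B_j$ is at most $\sqrt2\,\epsilon w^{3/2}$. For small $\epsilon$, Markov's inequality shows that (S.17) has weighted probability at least $1/2$. Therefore $EZ'\ge1/4$, and
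$$\mathbb P(Z'>0)\ge(EZ')^2/EZ^2\ge1/32.$$

On the event $Z'>0$, some good column satisfies $I\subset B_j$ and (S.17). For this column,
$$\langle\varepsilon,v_j\rangle_n\ge\frac{\tau N}{2n}\psi_0w^{3/2}-\tau\pi\|v_j\|_n\gtrsim\frac{k\tau}nw^{3/2}=w^4.$$
Since $\|v_j\|_n\le Cw^2$, inequality (S.16) gives $\|\widehat v(\varepsilon)\|_n\ge(c-\epsilon)w^2$, where $c$ does not depend on $\epsilon$. Taking $\epsilon\le c/2$ finishes the proof. ∎

### S.3 Technical proofs for Section 3

#### S.3.1 Proof of Theorem 5

Put $\delta_j=f_{0|j}-f_{\mathcal A|j}$. For every $t>0$,
$$\sum_j(t^2\wedge\|\delta_j\|^2)\le\eta t\wedge\eta^2.\tag{S.18}$$

For the auxiliary sample, take as active set the union of the target support and $\{j:\|\delta_j\|>\rho_{\mathcal A}\}$. Put the other auxiliary components into $b$. By (P) and (S.18), Theorem 1 applies with $R$ replaced by a constant multiple of
$$s\rho_{\mathcal A}^2+(\eta\rho_{\mathcal A}\wedge\eta^2).$$
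This quantity is at most the $R$ of Theorem 5, because $\rho_{\mathcal A}\le\rho_0$.

Let $m_{\mathcal A}$ be the auxiliary regression function. Under (P), the variances of an additive function in the two populations are comparable. Thus $m_{\mathcal A}-\widetilde m_{\mathcal A}$ has target variance at most $CR$.

Now condition on the auxiliary sample. Up to an intercept, the regression function in Step 2 is
$$\sum_j\delta_j+(m_{\mathcal A}-\widetilde m_{\mathcal A}).$$
Take $\{j:\|\delta_j\|>\rho_0\}$ as the active set, and center all terms under the target distribution. The active components satisfy (F) with constant $2L$. Put the remaining terms into $b$. By (P), (S.18) and the first-stage bound, Theorem 1 applies with $CR$ in place of $R$. Its last assertion is the required bound. ∎
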